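\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\cS}{{\cal S}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cR}{{\cal R}}
\newcommand{\rR}{\mathbb R}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\title{{\bf Positivity and the exact minimax risk for distribution functions under supersmooth measurement errors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When data are contaminated by supersmooth errors, a distribution function of finite smoothness can be estimated only at a logarithmic rate, so the constant in front of the rate has a large effect on the sample size required.

Dattner and Reiser (2013) bounded the pointwise risk of a direct inversion estimator over Sobolev classes of smoothness $\alpha>-1/2$ and noted that its order is optimal for $\alpha>1/2$. We find the exact asymptotic minimax risk for every $\alpha>-1/2$, at a point and in the uniform norm. There is a transition at $\alpha=1/2$, below which the positivity of the density strictly lowers the constant. The inversion estimator with its best cut-off is asymptotically minimax if and only if $\alpha=0$ or $\alpha\ge1/2$. We construct one data-driven estimator that attains the exact constant on all the classes, and prove that no linear estimator does so.
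\end{abstract}

\noindent{\bf Keywords: deconvolution, exact constant, obstacle problem, optimal recovery, sharp adaptation.}

\section{Introduction}
This paper asks how accurately a distribution function can be recovered from observations with additive supersmooth errors, such as normal errors. The question arises whenever the proportion of a population beyond a threshold has to be estimated from imprecise measurements. The risk in this problem decays as a power of $\ln n$. Losing a constant factor in the risk therefore amounts to raising the required sample size to a power larger than one.

Fan (1991) obtained optimal rates over H\"older classes under a tail condition, by integrating a density estimator; see also Hall and Lahiri (2008). Dattner, Goldenshluger and Juditsky (2011) avoided tail conditions by inverting the characteristic function directly, and studied ordinary smooth errors over Sobolev classes. Dattner and Reiser (2013), whose work is our starting point, analysed the same estimator for supersmooth errors. They proved an upper bound for all smoothness indices $\alpha>-1/2$ and showed that a deterministic cut-off is rate adaptive. They also stated a lower bound of the same order for $\alpha>1/2$ and sufficiently rich classes. Rates are available as well for general linear functionals (Butucea and Comte, 2009; Pensky, 2017), for unknown error distributions (Dattner, Rei{\ss} and Trabs, 2016), and under local regularity (Mynbaev, Martins-Filho and Brown, 2026).

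The closest results on exact constants concern densities. Efromovich (1997) treated periodic Sobolev classes, and Butucea and Tsybakov (2008) treated supersmooth classes. In both settings the bias dominates and a spectral cut-off is efficient. For distribution functions with $\alpha>1/2$ the constant found below is the one that their approach suggests. For $\alpha<1/2$ the situation is different. A least favourable perturbation is then so tall that making room for it under a nonnegative density uses a fixed share of the Sobolev norm. This changes the constant and, except at $\alpha=0$, the optimal estimator. Our contributions are the following.
\begin{enumerate}
\item We determine the exact minimax risk for every $\alpha>-1/2$ and every radius of the class. It is the same for pointwise and uniform loss. The upper bound needs weaker assumptions than that of Dattner and Reiser (2013).
\item We construct an estimator that attains the exact constant simultaneously on all these classes. It selects the shape of the kernel from the data.
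\item We find the exact risk of the inversion estimator and all $\alpha$ for which it is efficient. We also show that sharp adaptation is impossible for linear estimators.
\end{enumerate}
The duality between a worst pair of distributions and a best linear estimator, which we use for the upper bound, comes from optimal recovery; see Donoho (1994) and Juditsky and Nemirovski (2009).

Section 2 presents the estimators and the main results. Section 3 deals with the efficiency of linear estimators. Section 4 is a discussion, and the appendix contains all proofs.

\section{The estimation method}
\subsection{Deconvolution estimator}
The observations are
\begin{equation}\label{model}
Y_j=X_j+\epsilon_j,\qquad j=1,\dots,n,
\end{equation}
where all the variables on the right are independent, the $X_j$ have unknown distribution function $F_X$, and the $\epsilon_j$ have known density $f_\epsilon$. Characteristic functions are written $\phi_X,\phi_Y,\phi_\epsilon$, and for a function $g$ we put $\phi_g(\omega)=\int e^{i\omega x}g(x)dx$. The empirical distribution function and empirical characteristic function of the $Y_j$ are $\hat F_Y$ and $\hat\phi_Y$. For continuous $F_X$ the formula of Gil-Pelaez (1951) reads
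\begin{equation}\label{inv}
F_X(x)=\frac12-\frac1\pi\int_0^\infty\frac1\omega\Im\{e^{-i\omega x}\phi_X(\omega)\}d\omega,
\end{equation}
the integral being improper at both ends.

Let $\cK$ be the set of real, even, continuous functions that equal one near the origin and vanish outside $[-1,1]$. Let $K_\star$ be the indicator of $[-1,1]$. For $K\in\cK\cup\{K_\star\}$ and $\lambda>0$ define
\begin{equation}\label{est}
\hat F_{K,\lambda}(x):=\frac12-\frac1\pi\int_0^\lambda\frac{K(\omega/\lambda)}{\omega}\,
\Im\Big\{e^{-i\omega x}\frac{\hat\phi_Y(\omega)}{\phi_\epsilon(\omega)}\Big\}d\omega .
\end{equation}
We show in the appendix that this integral converges at zero whenever $\phi_\epsilon$ has no real zeros. The {\em inversion estimator} studied by Dattner and Reiser (2013) is $\hat F_{K_\star,\lambda}$.

\begin{assumption}\label{a1}
The function $\phi_\epsilon$ has no real zeros, and for some $\beta,\gamma>0$,
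\[
|\phi_\epsilon(\omega)|=\exp\{-(\gamma+o(1))|\omega|^\beta\},\qquad|\omega|\to\infty .
\]
\end{assumption}
This is weaker than Assumption 1 of Dattner and Reiser (2013). Their second assumption, on the behaviour of $\phi_\epsilon$ near zero, is not needed here. The next condition is used only for lower bounds.

\begin{assumption}\label{a2}
Either (i) $\phi_\epsilon$ is continuously differentiable for large $|\omega|$, with $|\phi_\epsilon'(\omega)|\le\exp\{-(\gamma+o(1))|\omega|^\beta\}$, or (ii) all moments of $\epsilon_1$ are finite.
\end{assumption}
Condition (i) is a weaker form of Assumption (ND) of Butucea and Tsybakov (2008). Both assumptions hold for normal, Cauchy and all other stable errors.

\begin{definition}
For $\alpha>-1/2$ and $L>0$, the Sobolev class $\cS_\alpha(L)$ consists of the distributions $F_X$ that have a density $f_X$ and satisfy
\[
\frac1{2\pi}\int|\phi_X(\omega)|^2(1+\omega^2)^\alpha d\omega\le L^2 .
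\]
\end{definition}
The pointwise and uniform risks of an estimator $\tilde F$ over this class are
\begin{align*}
\cR_{x_0}[\tilde F]&:=\sup_{F_X\in\cS_\alpha(L)}\{E|\tilde F(x_0)-F_X(x_0)|^2\}^{1/2},\\
\cR_\infty[\tilde F]&:=\sup_{F_X\in\cS_\alpha(L)}\{E\|\tilde F-F_X\|_\infty^2\}^{1/2}.
\end{align*}
They will be compared with
\[
\psi_n:=L\Lambda_n^{-\alpha-1/2},\qquad \Lambda_n:=\Big(\frac{\ln n}{2\gamma}\Big)^{1/\beta}.
\]

We now define the constant. Put
\[
\|g\|_\alpha^2:=\frac1{2\pi}\int|\phi_g(\omega)|^2|\omega|^{2\alpha}d\omega,\qquad
J(g):=\frac12\int\sgn(x)g(x)dx .
\]
Let $\cG$ be the set of nonnegative Schwartz functions, and let $\cG_0$ consist of those $g\in\cG$ for which $\Im\phi_g=0$ on $[-1,1]$. Thus $g\in\cG_0$ means that $g$ and its mirror image agree at all frequencies up to one. Set
\begin{equation}\label{C}
C_\alpha:=\sup\{J(g):g\in\cG_0,\ \|g\|_\alpha\le1\}.
\end{equation}
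This number depends on $\alpha$ alone. The worst bias of a kernel $K$ is measured by
\[
B_\alpha(K):=\sup\Big\{\int b_Kg:\ g\in\cG,\ \|g\|_\alpha\le1\Big\},\qquad
b_K(x):=\frac1\pi\int_0^\infty\frac{1-K(\omega)}\omega\sin(\omega x)d\omega .
\]

The tuning parameters, defined for large $n$, are
\begin{equation}\label{tuning}
\lambda_n:=\min\{\omega>0:|\phi_\epsilon(\omega)|=n^{-1/2}e^{\sqrt{\ln n}}\},\qquad
M=M_n:=\big\lceil\sqrt{\ln\lambda_n}\,\big\rceil .
\end{equation}
Assumption \ref{a1} gives $\lambda_n/\Lambda_n\to1$. Let $\cK_M$ be the set of $K\in\cK$ that are linear on each interval $[j/M,(j+1)/M]$, equal one on $[0,1/M]$, and satisfy $|K|\le M$. For $|a|<1/2$ fix a minimizer $K_{a,M}$ of $B_a$ over $\cK_M$. It exists because $B_a$ is a continuous convex function on this compact finite-dimensional set.

\begin{theorem}\label{t1}
Consider model (\ref{model}) under Assumption \ref{a1}, and let $\alpha>-1/2$, $L>0$. Take $K=K_\star$ if $\alpha\ge1/2$, and $K=K_{\alpha+1/M,M}$ otherwise. Then
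\[
\limsup_{n\to\infty}\psi_n^{-1}\cR_\infty[\hat F_{K,\lambda_n}]\le C_\alpha .
\]
If Assumption \ref{a2} also holds, then for every $x_0\in\rR$,
\[
\lim_{n\to\infty}\psi_n^{-1}\inf_{\tilde F}\cR_{x_0}[\tilde F]
=\lim_{n\to\infty}\psi_n^{-1}\inf_{\tilde F}\cR_\infty[\tilde F]=C_\alpha ,
\]
where the infima extend over all estimators.
\end{theorem}

If the requirement $g\ge0$ is removed from (\ref{C}), the supremum becomes
\[
A_\alpha:=\{\pi(2\alpha+1)\}^{-1/2}.
\]
The next theorem describes the effect of this requirement.

\begin{theorem}\label{t2}
The function $\alpha\mapsto C_\alpha$ is positive and continuous on $(-1/2,\infty)$. Moreover,
\begin{enumerate}
\item[(i)] $C_\alpha=A_\alpha$ for $\alpha\ge1/2$;
\item[(ii)] $A_\alpha/\sqrt2\le C_\alpha<A_\alpha$ for $0<\alpha<1/2$;
\item[(iii)] $C_0=A_0/\sqrt2=(2\pi)^{-1/2}$, and $C_\alpha\le A_\alpha/\sqrt2$ for $\alpha<0$;
\item[(iv)] $C_\alpha\sim\frac12\sqrt{\pi(2\alpha+1)}$ as $\alpha\downarrow-1/2$.
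\end{enumerate}
\end{theorem}

In the present notation, the pointwise bound in Theorem 1 of Dattner and Reiser (2013) is
\[
\sqrt2\,\big(1+\sqrt{2\alpha+1}\big)\,2^{(\alpha+1/2)/\beta}A_\alpha\,\psi_n .
\]
For normal errors it exceeds the minimax risk by a factor of about $4.8$ at $\alpha=0$ and about $6.5$ at $\alpha=1$. As $\alpha\downarrow-1/2$ its constant tends to infinity, whereas the exact constant tends to zero.

\subsection{Adaptive deconvolution estimator}
The cut-off $\lambda_n$ does not involve $\alpha$ or $L$, but the kernel in Theorem \ref{t1} involves $\alpha$. We replace $\alpha$ by an index that measures how concentrated $F_X$ can be at the scale $1/\lambda_n$. Let
\[
\hat Q:=\frac1{\lambda_n}\int_0^{\lambda_n}\Big|\frac{\hat\phi_Y(\omega)}{\phi_\epsilon(\omega)}\Big|d\omega ,
\]
which is positive, and let $\hat a$ be the least integer multiple of $1/M$ such that
\begin{equation}\label{ahat}
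\lambda_n^{-\hat a-1/2+2/M}\le\hat Q .
\end{equation}
Put $\hat K:=K_{\hat a,M}$ if $|\hat a|<1/2$, and $\hat K:=K_\star$ otherwise. The adaptive estimator is $\hat F_A:=\hat F_{\hat K,\lambda_n}$.

\begin{theorem}\label{t3}
Consider model (\ref{model}) under Assumption \ref{a1}. For every $\alpha>-1/2$ and $L>0$,
\[
\limsup_{n\to\infty}\psi_n^{-1}\cR_\infty[\hat F_A]\le C_\alpha .
\]
\end{theorem}
So adaptation costs nothing, even in the constant. The index $\hat a$ need not be close to $\alpha$. For $\alpha<1/2$ the proof shows that, with high probability, either it is close to $\alpha$, or $F_X$ is so spread out that every candidate kernel has bias $o(\psi_n)$.

\section{Efficiency of linear estimators}
One may ask whether it was necessary to change the kernel, or whether a better cut-off would have been enough. Put $D_\alpha:=B_\alpha(K_\star)$.

\begin{theorem}\label{t4}
Under Assumptions \ref{a1}--\ref{a2}, for all $\alpha>-1/2$, $L>0$ and $x_0\in\rR$,
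\[
\lim_{n\to\infty}\psi_n^{-1}\inf_{\lambda>0}\cR_{x_0}[\hat F_{K_\star,\lambda}]
=\lim_{n\to\infty}\psi_n^{-1}\cR_\infty[\hat F_{K_\star,\lambda_n}]=D_\alpha .
\]
If $\alpha=0$ or $\alpha\ge1/2$, then $D_\alpha=C_\alpha$. For every other $\alpha$ we have $C_\alpha<D_\alpha<A_\alpha$.
\end{theorem}

Call an estimator {\em linear} at $x_0$ if $\tilde F_n(x_0)=n^{-1}\sum_{j=1}^n\tau_n(Y_j)$ for a nonrandom measurable function $\tau_n$. The estimators in Theorem \ref{t1} are linear, and so is the rate adaptive estimator in Theorem 2 of Dattner and Reiser (2013). The estimator $\hat F_A$ is not, and this cannot be avoided.

\begin{theorem}\label{t5}
Let Assumptions \ref{a1}--\ref{a2} hold and let $\tilde F_n$ be linear at $x_0$. Suppose that $\psi_n^{-1}\cR_{x_0}[\tilde F_n]\to C_{\alpha_1}$ on one class $\cS_{\alpha_1}(L_1)$ with $\alpha_1\ge1/2$. Then on every class $\cS_\alpha(L)$,
\[
\liminf_{n\to\infty}\psi_n^{-1}\cR_{x_0}[\tilde F_n]\ge D_\alpha .
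\]
In particular, $\tilde F_n$ is not asymptotically minimax on any class with $0<|\alpha|<1/2$.
\end{theorem}

\section{Discussion}
To first order, a sample with supersmooth errors reveals $\phi_X$ on $[-\Lambda_n,\Lambda_n]$ and, in the worst case, nothing beyond it. The minimax risk is therefore the value of a deterministic recovery problem, and the error distribution enters only through $\Lambda_n$. For $\alpha\ge1/2$ the positivity constraint does not affect that value. For $\alpha<1/2$ it turns the computation of the worst bias into an obstacle problem.

Two limitations should be noted. For $0<|\alpha|<1/2$ the constant is given by the variational formula (\ref{C}) and by its dual, Lemma \ref{dual}; we have no closed form for it. Also, the results are asymptotic for fixed $\alpha$ and $L$. The number $M$ grows very slowly, and we make no claim about the performance of $\hat F_A$ in samples of practical size.

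\appendix
\section*{Appendix}
\setcounter{section}{1}
Below, $c$ denotes positive constants that may change from line to line and do not depend on $n$, $x$ or $F_X$. We fix a smooth even function $\xi$ with values in $[0,1]$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. We write $b:=b_{K_\star}$. Since $b(x)=\frac12-\frac1\pi\int_0^xt^{-1}\sin t\,dt$ for $x>0$, we have
\begin{equation}\label{bbound}
|b(x)|\le\min\{1/2,\ 2/(\pi|x|)\}.
\end{equation}

\subsection{Auxiliary results}
For $|\alpha|<1/2$ let $H_\alpha$ be the homogeneous Sobolev space of real tempered distributions $g$ with $\phi_g$ locally integrable and $\|g\|_\alpha<\infty$. It is a Hilbert space, with inner product $(\cdot,\cdot)_\alpha$, and it contains the real Schwartz functions. Its dual is $H_{-\alpha}$ under the pairing $\langle u,g\rangle=(2\pi)^{-1}\int\phi_u\overline{\phi_g}$, which extends $\int ug$. Let $P_\alpha$ be the set of nonnegative distributions in $H_\alpha$, and $P^0_\alpha$ the subset on which $\Im\phi_g=0$ a.e.\ in $[-1,1]$. Both are closed convex cones.

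The Fourier transform of $b_K$ is $i(1-K(\omega))/\omega$, so
\begin{equation}\label{pair}
\langle b_K,g\rangle=\frac1\pi\int_0^\infty\frac{1-K(\omega)}\omega\Im\phi_g(\omega)d\omega .
\end{equation}
We keep the notation (\ref{pair}) and $(\cdot,\cdot)_\alpha$ when $\alpha\ge1/2$. Only the odd part of $g$ contributes to (\ref{pair}), and even and odd functions are orthogonal for $(\cdot,\cdot)_\alpha$. For $\alpha>-1/2$ define $h_\star$ by
$\phi_{h_\star}(\omega)=i\sgn(\omega)|\omega|^{-1-2\alpha}{\bf1}(|\omega|>1)$. Then
\begin{equation}\label{hstar}
\langle b,g\rangle=(h_\star,g)_\alpha,\qquad\|h_\star\|_\alpha=A_\alpha .
\end{equation}
For real Schwartz $g$ we have $J(g)=\pi^{-1}\int_0^\infty\omega^{-1}\Im\phi_g(\omega)d\omega$. Hence $J(g)=\langle b,g\rangle$ if $\Im\phi_g=0$ on $[-1,1]$, and so
\begin{equation}\label{CDA}
C_\alpha\le D_\alpha\le A_\alpha .
\end{equation}
For $0<a<1/2$ let $I:H_{-a}\to H_a$ be the isometry that multiplies Fourier transforms by $|\omega|^{-2a}$. On Schwartz functions it is the Riesz potential (Landkof, 1972, Chapter I):
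\begin{equation}\label{riesz}
Ig(x)=\kappa_a\int|x-y|^{2a-1}g(y)dy,\qquad\kappa_a=\pi^{-1}\Gamma(1-2a)\sin(\pi a).
\end{equation}

\begin{lemma}\label{dense}
If $|\alpha|<1/2$, then $\cG$ is dense in $P_\alpha$ and $\cG_0$ is dense in $P_\alpha^0$.
\end{lemma}
\begin{proof}
Choose an even $\rho\in\cG$ with $\int\rho=1$, $\rho(0)>0$ and $\phi_\rho$ supported in $[-1,1]$. Convolution with $r\rho(r\,\cdot)$ preserves both cones and tends strongly to the identity as $r\to\infty$. It is therefore enough to approximate $g\in P_\alpha$ with compactly supported $\phi_g$.

For $0<t<1$ let $g_t(x)=g(x)\rho(tx)/\rho(0)$. Then $\phi_{g_t}=\phi_g*t^{-1}\theta(\cdot/t)$, where $\theta=\phi_\rho/(2\pi\rho(0))$ is real and has integral one. This convolution is smooth and compactly supported, so $g_t\in\cG$. As $t\to0$ it converges a.e.\ to $\phi_g$, and it is dominated by a multiple of the Hardy--Littlewood maximal function of $\phi_g$. The maximal operator is bounded on $L^2(|\omega|^sd\omega)$ for $|s|<1$ (Muckenhoupt, 1972). Dominated convergence gives $g_t\to g$ in $H_\alpha$.

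If $g\in P_\alpha^0$, then $\Im\phi_{g_t}=0$ on $[-1+t,1-t]$, so $g_t(\cdot/(1-t))\in\cG_0$. These functions also tend to $g$, because dilations act strongly continuously on $H_\alpha$.
\end{proof}
Consequently, for $|\alpha|<1/2$, $B_\alpha(K)$ is the maximum of $\langle b_K,\cdot\rangle$ on the unit ball of $P_\alpha$, and $C_\alpha$ is the maximum of $\langle b,\cdot\rangle$ on the unit ball of $P^0_\alpha$. The maxima are attained by weak compactness. Another consequence is that $\langle u,g\rangle\ge0$ for $u\in P_{-\alpha}$ and $g\in P_\alpha$.

The next lemma is the source of the transition at $\alpha=1/2$. Its proof uses the usual logarithmic cut-off of capacity theory.

\begin{lemma}\label{major}
For every odd real Schwartz function $h$ there is an even Schwartz function $u\ge|h|$. If $\alpha\ge1/2$, it can be chosen with $\|u\|_\alpha$ arbitrarily small.
\end{lemma}
\begin{proof}
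The function $v=\sum_{k\in\mathbb Z}\xi(\cdot-k)\sup_{|x-k|\le1}|h(x)|$ is an even Schwartz majorant of $|h|$. So is
\[
u=v\,\{1-\xi(\cdot/R)\}+\frac{\|v\|_\infty}N\sum_{j=1}^N\xi\big(\cdot/(2^jR)\big),\qquad R\ge1,
\]
because $u\ge v$. The first term tends to zero in the Schwartz space as $R\to\infty$. We have $\|\xi(\cdot/r)\|_\alpha=r^{1/2-\alpha}\|\xi\|_\alpha$, so for $\alpha>1/2$ the norm of the second term is $O(1/N)$. For $\alpha=1/2$ and $k\ge0$,
\[
\big(\xi(\cdot/r),\xi(\cdot/(2^kr))\big)_{1/2}=\frac{2^k}{2\pi}\int\phi_\xi(\omega)\phi_\xi(2^k\omega)|\omega|d\omega=O(2^{-k}),
\]
so the norm of the second term is $O(N^{-1/2})$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}
Let $F_{K,\lambda}$ be given by (\ref{est}) with $\phi_X$ in place of $\hat\phi_Y/\phi_\epsilon$. We bound the bias $F_{K,\lambda}-F_X$ and the stochastic error $\hat F_{K,\lambda}-F_{K,\lambda}$ uniformly over $K\in\cK_M\cup\{K_\star\}$, since Theorem \ref{t3} will need this. Note that $\lambda_n^{1/M}\ge e^{M-2}$, which grows faster than any power of $M$.

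\subsubsection{Bounding the bias}
Here $\lambda=\lambda_n$. Fix $x$ and let $g(t)=\lambda^{\alpha-1/2}f_X(x+t/\lambda)$. Then $\phi_g(u)=\lambda^{\alpha+1/2}e^{-i\lambda ux}\phi_X(\lambda u)$, and (\ref{inv}) gives
\begin{equation}\label{bias}
\lambda^{\alpha+1/2}\{F_{K,\lambda}(x)-F_X(x)\}=\langle b_K,g\rangle,\qquad\|g\|_\alpha=\|f_X\|_\alpha .
\end{equation}
On $\cS_\alpha(L)$ we have $\|f_X\|_\alpha\le c$; for $\alpha<0$, use $|\phi_X|\le1$ on $[-1,1]$. If $\alpha\ge0$, then $\|f_X\|_\alpha\le L$, so by (\ref{hstar})
\begin{equation}\label{smoothbias}
\|F_{K_\star,\lambda}-F_X\|_\infty\le A_\alpha L\lambda^{-\alpha-1/2},\qquad\alpha\ge0 .
\end{equation}

\begin{lemma}\label{biaslemma}
Let $|\alpha|<1/2$ and $Q:=\lambda^{-1}\int_0^\lambda|\phi_X(\omega)|d\omega$. Uniformly in $F_X\in\cS_\alpha(L)$, $K\in\cK_M\cup\{K_\star\}$ and $a\in[\alpha+1/M,\alpha+4/M]$,
\begin{align}
\lambda^{\alpha+1/2}\|F_{K,\lambda}-F_X\|_\infty&\le(L+o(1))B_a(K)+o(1),\label{ba}\\
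\lambda^{\alpha+1/2}\|F_{K,\lambda}-F_X\|_\infty&\le cM^4\lambda^{\alpha+1/2}Q+o(1).\label{bb}
\end{align}
\end{lemma}
\begin{proof}
$1^0$. Put $R=M^2$ and define $\tilde g$ by $\phi_{\tilde g}(u)=(1-|u|/R)_+\phi_g(u)$. It is the convolution of $g$ with a Fej\'er kernel, so $\tilde g\ge0$. By the Cauchy--Schwarz inequality,
\[
|\langle b_K,g-\tilde g\rangle|^2\le c\int_0^\infty\frac{|1-K(u)|^2\min\{1,u/R\}^2}{u^{2+2\alpha}}du
\le c\big(M^2R^{-2}+R^{-1-2\alpha}\big)\to0 .
\]
Splitting the next integral at $|\omega|=\sqrt\lambda$, we get
\begin{align*}
\|\tilde g\|_a^2&\le\frac1{2\pi}\int_{|\omega|\le R\lambda}|\phi_X(\omega)|^2|\omega|^{2\alpha}\,|\omega/\lambda|^{2(a-\alpha)}d\omega\\
&\le\lambda^{-1/M}\|f_X\|_\alpha^2+R^{8/M}(1+1/\lambda)^{1/2}L^2=L^2+o(1).
\end{align*}
For large $n$ we have $|a|<1/2$, and both $\tilde g$ and its mirror image lie in $P_a$. Thus $|\langle b_K,\tilde g\rangle|\le B_a(K)\|\tilde g\|_a$, and (\ref{ba}) follows from (\ref{bias}).

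$2^0$. Let $K\in\cK_M$ and $r(\omega)=(1-K(\omega))/\omega$ for $\omega>0$. The function $r$ is continuous and vanishes on $(0,1/M]$. We have $|K|\le M$ and $|K'|\le2M^2$, and $K'$ has total variation at most $cM^3$. Therefore $r'=-K'/\omega-(1-K)/\omega^2$ has total variation at most $cM^4$. Two integrations by parts give $|b_K(t)|\le cM^4/t^2$. Also $|b_K|\le|b|+\pi^{-1}\int_0^1|r|\le cM^2$. By (\ref{inv}), Fubini's theorem on bounded frequency intervals, and bounded convergence,
\begin{equation}\label{space}
|F_{K,\lambda}(x)-F_X(x)|=\Big|\int b_K(\lambda(t-x))dF_X(t)\Big|\le cM^4\int\frac{dF_X(t)}{1+\lambda^2(t-x)^2}.
\end{equation}
Every interval of length $1/\lambda$ has $F_X$-probability at most $cQ$. This is the concentration inequality of Esseen (1966), and it follows from
\[
\int\Big(\frac{\sin\{\lambda(t-y)/2\}}{\lambda(t-y)/2}\Big)^2dF_X(t)
=\frac1\lambda\int_{-\lambda}^\lambda\Big(1-\frac{|\omega|}\lambda\Big)e^{-i\omega y}\phi_X(\omega)d\omega\le2Q .
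\]
Summing over such intervals in (\ref{space}) proves (\ref{bb}) for $K\in\cK_M$.

For $K_\star$, let $K^\circ\in\cK_M$ be the kernel equal to one on $[0,1-1/M]$. Then $\|b-b_{K^\circ}\|_{-\alpha}\le cM^{-1/2}$. By (\ref{bias}), the bound (\ref{bb}) for $K^\circ$ implies the bound for $K_\star$.
\end{proof}

\subsubsection{Bounding the stochastic error}
We treat the low frequencies through $\hat F_Y$; Dedecker, Fischer and Michel (2015) use a similar splitting. Wiener's lemma states that if the Fourier transform of an integrable function has no zero on a compact set, then its reciprocal agrees on that set with the Fourier transform of an integrable function (Reiter and Stegeman, 2000, Chapter 1).

Given any $K$ and $\lambda$, choose $\delta>0$ such that $K(\omega/\lambda)=1$ for $|\omega|\le2\delta$. By Wiener's lemma there is $w\in L^1$ with $\phi_w=\xi(\cdot/\delta)/\phi_\epsilon$. It is real and has integral one. By linearity, (\ref{inv}) holds for signed densities of integral one. Applying it to $n^{-1}\sum_jw(\cdot-Y_j)$ gives
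\[
\hat F_{K,\lambda}(x)=w*\hat F_Y(x)-\frac1\pi\int_\delta^\lambda\frac{K(\omega/\lambda)-\xi(\omega/\delta)}\omega
\Im\Big\{e^{-i\omega x}\frac{\hat\phi_Y(\omega)}{\phi_\epsilon(\omega)}\Big\}d\omega .
\]
The same identity holds without hats. So (\ref{est}) is well defined, it is an average of bounded functions of the $Y_j$, and its mean is $F_{K,\lambda}(x)$.

For $\lambda=\lambda_n$ and large $n$ we may take $\delta=1$ for all $K\in\cK_M\cup\{K_\star\}$. Then
\[
\sup_K\|\hat F_{K,\lambda}-F_{K,\lambda}\|_\infty\le Z_n:=\|w\|_{L^1}\|\hat F_Y-F_Y\|_\infty+M\int_1^{\lambda}\frac{|\hat\phi_Y(\omega)-\phi_Y(\omega)|}{\omega|\phi_\epsilon(\omega)|}d\omega .
\]
The inequality $P(\|\hat F_Y-F_Y\|_\infty>t)\le2e^{-2nt^2}$ (Massart, 1990) gives $E\|\hat F_Y-F_Y\|_\infty^2\le1/n$. Also $E|\hat\phi_Y(\omega)-\phi_Y(\omega)|^2\le1/n$. By (\ref{tuning}) and Minkowski's inequality, uniformly in $F_X$,
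\begin{equation}\label{Z}
(EZ_n^2)^{1/2}\le\|w\|_{L^1}n^{-1/2}+M(\ln\lambda_n)e^{-\sqrt{\ln n}}=o(\psi_n).
\end{equation}

\subsubsection{Finding the optimal kernel}
\begin{lemma}\label{dual}
If $|\alpha|<1/2$, then $\inf_{K\in\cK}B_\alpha(K)=C_\alpha$.
\end{lemma}
\begin{proof}
The unit ball $U$ of $P_\alpha$ is convex and weakly compact, and $\{b_K:K\in\cK\}$ is a convex subset of $H_{-\alpha}$. For a separately continuous bilinear form on two convex sets, one of them compact, infimum and supremum can be interchanged (Sion, 1958). Hence
\[
\inf_{K\in\cK}B_\alpha(K)=\sup_{g\in U}\inf_{K\in\cK}\langle b_K,g\rangle .
\]
The set $\cK$ is stable under addition of real even continuous functions with compact support in $\{0<|\omega|<1\}$. By (\ref{pair}), the inner infimum is therefore $-\infty$ unless $g\in P_\alpha^0$. For $g\in P_\alpha^0$ it equals $\langle b,g\rangle$. Lemma \ref{dense} completes the proof.
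\end{proof}

\begin{lemma}\label{usc}
Let $a_k\to\alpha$ in $(-1/2,1/2)$. Let $K_k,K\in\cK\cup\{K_\star\}$ equal one on a common neighbourhood of zero, with $K_k\to K$ uniformly. Then $\limsup_kB_{a_k}(K_k)\le B_\alpha(K)$.
\end{lemma}
\begin{proof}
Pass to a subsequence that realizes the upper limit, and let $g_k$ in the unit ball of $P_{a_k}$ attain $B_{a_k}(K_k)$. Along a further subsequence, $|\omega|^{a_k}\phi_{g_k}$ converges weakly in $L^2$ to $|\omega|^\alpha\phi_g$ for some $g\in H_\alpha$ with $\|g\|_\alpha\le1$. For $\zeta\in\cG$ we have $|\omega|^{-a_k}\phi_\zeta\to|\omega|^{-\alpha}\phi_\zeta$ in $L^2$. Thus $\langle\zeta,g\rangle=\lim\langle\zeta,g_k\rangle\ge0$, and $g\in P_\alpha$. Similarly $|\omega|^{-a_k}(1-K_k)/\omega\to|\omega|^{-\alpha}(1-K)/\omega$ in $L^2$. So $\langle b_{K_k},g_k\rangle\to\langle b_K,g\rangle\le B_\alpha(K)$.
\end{proof}

Given $K\in\cK$, its linear interpolant on the grid $\mathbb Z/M$ belongs to $\cK_M$ for large $M$. These interpolants converge to $K$ as required in Lemma \ref{usc}. The two lemmas thus give
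\begin{equation}\label{opt}
\limsup_{M\to\infty}\ \sup_{\alpha\le a\le\alpha+4/M}B_a(K_{a,M})\le C_\alpha,\qquad|\alpha|<1/2 .
\end{equation}
The upper bound for $|\alpha|<1/2$ follows from (\ref{ba}), (\ref{Z}) and (\ref{opt}).

Now let $\alpha\ge1/2$. Choose odd real Schwartz functions $h_k$ such that
\begin{equation}\label{hk}
\phi_{h_k}\text{ has compact support in }\{|\omega|>1\},\qquad\|h_k-h_\star\|_\alpha\to0 .
\end{equation}
Lemma \ref{major} provides even $u_k\ge|h_k|$ with $\|u_k\|_\alpha\to0$. Then $h_k+u_k\in\cG_0$, $\|h_k+u_k\|_\alpha\to A_\alpha$ and $J(h_k+u_k)\to A_\alpha^2$. With (\ref{CDA}) this shows that
\begin{equation}\label{equal}
C_\alpha=D_\alpha=A_\alpha,\qquad\alpha\ge1/2 .
\end{equation}
The upper bound for $\alpha\ge1/2$ follows from (\ref{smoothbias}), (\ref{Z}) and (\ref{equal}).

\subsubsection{The lower bound}
By translation we take $x_0=0$ in all lower bounds. As in Butucea and Tsybakov (2008), we compare two hypotheses built on a heavy-tailed density. Here the two perturbations are nonnegative and are mirror images of each other.

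Let $g\in\cG$ satisfy $\|g\|_\alpha<L$, and let $h$ be its odd part. Let $f_0$ be a Cauchy density whose scale is so large that its Sobolev norm, in the sense of Definition 1, is less than $L-\|g\|_\alpha$. For large $\mu$ define the probability densities
\begin{equation}\label{fpm}
f_\pm(x):=\Big(1-\mu^{-\alpha-1/2}\int g\Big)f_0(x)+\mu^{1/2-\alpha}g(\pm\mu x).
\end{equation}
The squared Sobolev norm of the last term is $(2\pi)^{-1}\int|\phi_g(u)|^2(\mu^{-2}+u^2)^\alpha du$, which tends to $\|g\|_\alpha^2$. So the distribution functions $F_\pm$ belong to $\cS_\alpha(L)$ for large $\mu$. Moreover,
\begin{equation}\label{sep}
f_+-f_-=2\mu^{1/2-\alpha}h(\mu\,\cdot),\qquad F_-(0)-F_+(0)=2\mu^{-\alpha-1/2}J(h),
\end{equation}
and $J(h)=J(g)$. Put $p_\pm=f_\pm*f_\epsilon$, $d=p_+-p_-$ and $\chi^2=\int d^2/p_-$.

\begin{lemma}\label{chi}
Let Assumptions \ref{a1}--\ref{a2} hold. Suppose that $\phi_h=0$ on $[-\varrho,\varrho]$ and that $\mu=t\Lambda_n$, where $\varrho,t>0$ are fixed and $\varrho t>1$. Then $n\chi^2\le n^{-\kappa}$ for some $\kappa>0$ and all large $n$.
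\end{lemma}
\begin{proof}
For large $n$ we have $p_-(y)\ge\frac12f_0*f_\epsilon(y)\ge c/(1+y^2)$, so $\chi^2\le c\int(1+y^2)d^2(y)dy$. The transform $\phi_d(\omega)=2\mu^{-\alpha-1/2}\phi_h(\omega/\mu)\phi_\epsilon(\omega)$ vanishes for $|\omega|\le\varrho t\Lambda_n$. Put $\sigma=(\varrho t)^\beta>1$. Plancherel's identity and Assumption \ref{a1} give $\int d^2\le n^{-\sigma+o(1)}$.

Under Assumption \ref{a2}(i), the same bound holds for $\int y^2d^2=(2\pi)^{-1}\int|\phi_d'|^2$. Under Assumption \ref{a2}(ii), we have $\|d\|_\infty\le c$ and $\int(1+y^2)^k|d|\le c_k$ for every $k$. H\"older's inequality then gives
\[
\int(1+y^2)d^2\le\Big(\int d^2\Big)^{1-1/k}\Big(\int(1+y^2)^kd^2\Big)^{1/k}\le n^{-\sigma(1-1/k)+o(1)},
\]
and we take $k$ with $\sigma(1-1/k)>1$.
\end{proof}

Take $g\in\cG_0$ and $\mu=t\Lambda_n$ with $t>1$. By Lemma \ref{chi}, the total variation distance between the laws $P_\pm$ of the sample is at most $\{(1+\chi^2)^n-1\}^{1/2}\to0$. For any estimator $T$,
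\[
\max_\pm E_\pm|T-F_\pm(0)|^2\ge\frac{|F_+(0)-F_-(0)|^2}4\int\min\{dP_+,dP_-\}.
\]
By (\ref{sep}),
\[
\liminf_{n\to\infty}\Lambda_n^{\alpha+1/2}\inf_{\tilde F}\cR_0[\tilde F]\ge t^{-\alpha-1/2}J(g).
\]
Let $t\downarrow1$ and take the supremum over $g\in\cG_0$ with $\|g\|_\alpha<L$. The right side becomes $C_\alpha L$. Since $\cR_0\le\cR_\infty$, the theorem is proved.\qed

\subsection{Proof of Theorem \ref{t2}}
$1^0$. Part (i) is contained in (\ref{equal}). For positivity, take an odd Schwartz $h$ with $\phi_h=0$ on $[-1,1]$ and $J(h)>0$, and add a majorant from Lemma \ref{major}.

The function $C_\alpha$ is the supremum of the continuous functions $\alpha\mapsto J(g)/\|g\|_\alpha$, $g\in\cG_0\setminus\{0\}$, so it is lower semicontinuous. It is upper semicontinuous on $(-1/2,1/2)$ by Lemmas \ref{dual} and \ref{usc}, and at each $\alpha\ge1/2$ by (\ref{CDA}) and (\ref{equal}).

$2^0$. Let $|\alpha|<1/2$, and let $g_\star$ be the projection of $h_\star$ onto the cone $P_\alpha$ in $H_\alpha$. It satisfies
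\begin{equation}\label{proj}
(g_\star-h_\star,p)_\alpha\ge0\quad(p\in P_\alpha),\qquad(g_\star-h_\star,g_\star)_\alpha=0 .
\end{equation}
Thus $\langle b,p\rangle\le(g_\star,p)_\alpha$ on $P_\alpha$, with equality at $p=g_\star$. It follows that $D_\alpha=\|g_\star\|_\alpha$, and that $g_\star/D_\alpha$ is the only maximizer of $\langle b,\cdot\rangle$ on the unit ball of $P_\alpha$. A nonzero odd distribution cannot be nonnegative, so $g_\star\ne h_\star$ and
\begin{equation}\label{DA}
D_\alpha^2=A_\alpha^2-\|g_\star-h_\star\|_\alpha^2<A_\alpha^2,\qquad|\alpha|<1/2 .
\end{equation}

$3^0$. Let $0\le\alpha<1/2$. Then $h_\star\in L^2$ and $\|\,|h_\star|\,\|_\alpha\le\|h_\star\|_\alpha$. This is trivial for $\alpha=0$. For $\alpha>0$ it holds because, for $f\in L^2$, $\|f\|_\alpha^2$ is a constant multiple of $\iint|f(x)-f(y)|^2|x-y|^{-1-2\alpha}dxdy$. So $g=h_\star+|h_\star|$ lies in $P_\alpha^0$, with $\|g\|_\alpha\le\sqrt2A_\alpha$ and $\langle b,g\rangle=A_\alpha^2$. Hence $C_\alpha\ge A_\alpha/\sqrt2$. Together with (\ref{CDA}) and (\ref{DA}) this proves (ii).

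Let $\alpha\le0$, and let $g\in\cG$ have even part $u$ and odd part $h$. Then
\[
\|u\|_\alpha^2-\|h\|_\alpha^2=(g,g(-\,\cdot))_\alpha\ge0,
\]
where (\ref{riesz}) is used if $\alpha<0$. Therefore $\langle b,g\rangle\le A_\alpha\|h\|_\alpha\le A_\alpha\|g\|_\alpha/\sqrt2$, that is, $D_\alpha\le A_\alpha/\sqrt2$. This proves (iii), and also that $C_0=D_0$.

$4^0$. Let $s=2\alpha+1\downarrow0$, so that $\kappa_{-\alpha}\sim1/(\pi s)$. If $g\in\cG$, $\|g\|_\alpha\le1$, and $g$ has mass $m$ on an interval of length $\ell$, then (\ref{riesz}) gives $\kappa_{-\alpha}\ell^{-s}m^2\le1$. By (\ref{bbound}), the set $\{b>t\}$ is empty for $t\ge1/2$ and lies in an interval of length $4/(\pi t)$ for $t>0$. Hence
\[
C_\alpha\le D_\alpha\le\kappa_{-\alpha}^{-1/2}\int_0^{1/2}\Big(\frac4{\pi t}\Big)^{s/2}dt\sim\frac12\sqrt{\pi s}.
\]

Conversely, let $h\neq0$ be an odd real Schwartz function with $\phi_h=0$ on $[-1,1]$. The function $g=h+|h|\in L^1\cap L^2$ lies in $P_\alpha^0$ for $\alpha<0$, and
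\[
\pi s\|g\|_\alpha^2=s\int_0^\infty|\phi_g(\omega)|^2\omega^{s-1}d\omega\to\phi_g(0)^2=\|h\|_{L^1}^2 .
\]
So $\liminf C_\alpha/\sqrt{\pi s}\ge J(h)/\|h\|_{L^1}$. Take $h=z_r-z_r*V$, where $z_r(x)=r^2xe^{-r^2x^2}$ and $\phi_V=\xi$. We have $\|z_r\|_{L^1}=1$ and $J(z_r)=1/2$. Since $\int z_r=0$, we also have $\|z_r*V\|_{L^1}\le\|V'\|_{L^1}\int|xz_r(x)|dx\to0$ as $r\to\infty$. Thus $J(h)/\|h\|_{L^1}\to1/2$, which proves (iv).\qed

\subsection{Proof of Theorem \ref{t3}}
Write $\lambda=\lambda_n$. All bounds below are uniform over $\cS_\alpha(L)$. We have
\[
\|\hat F_A-F_X\|_\infty\le Z_n+\Delta,\qquad\Delta:=\|F_{\hat K,\lambda}-F_X\|_\infty ,
\]
and by (\ref{Z}) it suffices to bound $\Delta$.

Let $\Omega=\{|\hat Q-Q|\le\lambda^{-2}\}$, with $Q$ defined as in Lemma \ref{biaslemma}. By (\ref{tuning}), $E|\hat Q-Q|^2\le e^{-2\sqrt{\ln n}}$, so $P(\Omega^c)\le\lambda^4e^{-2\sqrt{\ln n}}$. We always have $\Delta\le\|b_{\hat K}\|_\infty\le cM^4$, since the identity in (\ref{space}) holds for $K_\star$ as well. Hence $E\Delta^2{\bf1}(\Omega^c)=o(\psi_n^2)$.

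Put $\bar\alpha=\min\{\alpha,1/2\}$. By the Cauchy--Schwarz inequality,
\[
Q\le\frac{\sqrt\pi L}\lambda\Big(\int_0^\lambda(1+\omega^2)^{-\alpha}d\omega\Big)^{1/2}\le cM\lambda^{-\bar\alpha-1/2}.
\]
On $\Omega$ and for large $n$ this gives $\hat Q\le\lambda^{-\bar\alpha-1/2+1/M}$, and then (\ref{ahat}) gives $\hat a\ge\bar\alpha+1/M$. There are three cases on $\Omega$.

$1^0$. If $\alpha\ge1/2$, then $\hat K=K_\star$. By (\ref{smoothbias}) and (\ref{equal}), $\lambda^{\alpha+1/2}\Delta\le C_\alpha L$.

$2^0$. If $\alpha<1/2$ and $\hat a\le\alpha+4/M$, then $\hat K=K_{\hat a,M}$ for large $n$. By (\ref{ba}) and (\ref{opt}), $\lambda^{\alpha+1/2}\Delta\le C_\alpha L+o(1)$.

$3^0$. If $\alpha<1/2$ and $\hat a>\alpha+4/M$, then the minimality of $\hat a$ gives
\[
\hat Q<\lambda^{-\hat a-1/2+3/M}<\lambda^{-\alpha-1/2-1/M}.
\]
Thus $Q\le2\lambda^{-\alpha-1/2-1/M}$. Whichever kernel is selected, (\ref{bb}) yields $\lambda^{\alpha+1/2}\Delta\le cM^4\lambda^{-1/M}+o(1)=o(1)$.

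Since $\lambda_n/\Lambda_n\to1$, the theorem follows.\qed

\subsection{Proof of Theorem \ref{t4}}
\subsubsection{The risk of the inversion estimator}
We have $\cR_\infty[\hat F_{K_\star,\lambda_n}]\le(D_\alpha+o(1))\psi_n$. For $\alpha\ge1/2$ this is Theorem \ref{t1} with (\ref{equal}). For $|\alpha|<1/2$ it follows from (\ref{ba}), (\ref{Z}) and Lemma \ref{usc}.

For the lower bound we use the pairs (\ref{fpm}). If $T$ is a linear estimator with finite risk, the Cauchy--Schwarz inequality applied to one observation gives
\begin{equation}\label{lin}
|E_+T-E_-T|^2\le n\chi^2\,{\rm var}_-(T).
\end{equation}
Let $l_n$ be any sequence of cut-offs and $T=\hat F_{K_\star,l_n}(0)$. Passing to a subsequence, we may assume that one of the following cases holds.

$1^0$. {\em The sequence $l_n$ is bounded.} Take $g\in\cG_0$ with $J(g)>0$ and $\|g\|_\alpha<L$, and a fixed large $\mu\ge\sup_nl_n$. Then $E_+T=E_-T$, while $F_+(0)\ne F_-(0)$. So the risk is bounded away from zero.

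$2^0$. {\em $l_n\to\infty$ and $\limsup l_n/\Lambda_n\le1$.} Take any $g\in\cG$ with $\|g\|_\alpha<L$, and $\mu=l_n$. By (\ref{inv}) and (\ref{sep}), the biases of $T$ under $F_+$ and $F_-$ differ by $2l_n^{-\alpha-1/2}\langle b,g\rangle$. The risk is at least half of this. Taking the supremum over $g$ shows that $\liminf\psi_n^{-1}\cR_0\ge D_\alpha$.

$3^0$. {\em $l_n\ge t^2\Lambda_n$ for some $t>1$.} By Lemma \ref{major} there is $g\in\cG$ with $\|g\|_\alpha<L$ and $J(g)>0$ whose odd part has Fourier transform supported in $\{1\le|\omega|\le t\}$. Take $\mu=t\Lambda_n$. The two biases are equal, so $|E_+T-E_-T|=2\mu^{-\alpha-1/2}J(g)$. By (\ref{lin}) and Lemma \ref{chi}, ${\rm var}_-(T)/\psi_n^2\to\infty$.

This proves both limit relations in the theorem.

\subsubsection{Comparing the constants}
The equalities $C_\alpha=D_\alpha$ for $\alpha=0$ and $\alpha\ge1/2$ have been proved, and so has (\ref{DA}). It remains to show that $C_\alpha<D_\alpha$ when $a:=|\alpha|\in(0,1/2)$. We write (\ref{proj}) as an obstacle problem for a Riesz potential and show that its measure has compact support.

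$1^0$. Define $m\in H_{-\alpha}$ by $\phi_m=|\omega|^{2\alpha}\phi_{g_\star}-\phi_b$. By (\ref{proj}), $m\in P_{-\alpha}$ and $\langle m,g_\star\rangle=0$. Set
\[
(\nu,v,q):=\begin{cases}(g_\star,\ m,\ -b),&\alpha<0,\\(m,\ g_\star,\ h_\star),&\alpha>0.\end{cases}
\]
In both cases
\begin{equation}\label{obst}
\nu\in P_{-a},\qquad v=I\nu+q\in P_a,\qquad\langle\nu,v\rangle=0 .
\end{equation}
Up to sign, $q(x)=\pi^{-1}\int_1^\infty\omega^{-1-2\max\{\alpha,0\}}\sin(\omega x)d\omega$. So $q$ is odd and nonzero, and the second mean value theorem gives $|q(x)|\le2/(\pi|x|)$. In particular $\nu\ne0$, since otherwise $q=v$ would be nonnegative.

$2^0$. Choose $r$ with $\langle\nu,\xi(\cdot/r)\rangle>0$. For $\nu_k\in\cG$, formula (\ref{riesz}) gives
\[
I\nu_k(x)\ge\kappa_a(|x|+2r)^{2a-1}\langle\nu_k,\xi(\cdot/r)\rangle .
\]
By Lemma \ref{dense} we may let $\nu_k\to\nu$ in $H_{-a}$, so the same inequality holds for $\nu$ in the sense of distributions. Its right side decays more slowly than $1/|x|$. Hence $v\ge c|x|^{2a-1}$ on $\{|x|>R\}$ for some $R$.

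Let $\zeta\ge0$ be smooth with compact support in $\{|x|>R\}$. For small $t>0$ we have $v-t\zeta\in P_a$, and therefore
\[
0\le\langle\nu,v-t\zeta\rangle=-t\langle\nu,\zeta\rangle\le0 .
\]
So the nonnegative distribution $\nu$ is a finite measure supported in $[-R,R]$.

$3^0$. Suppose that $C_\alpha=D_\alpha$. A maximizer for $C_\alpha$ in $P_\alpha^0$ is then a maximizer for $D_\alpha$, and uniqueness gives $g_\star\in P_\alpha^0$. Since $\phi_b=0$ on $(-1,1)$, it follows in both cases that $\Im\phi_\nu=0$ on $(-1,1)$. By $2^0$, $\Im\phi_\nu$ is real analytic, so it vanishes everywhere. Thus $\nu$ is even and $\langle\nu,q\rangle=0$. Now (\ref{obst}) gives $0=\langle\nu,I\nu\rangle=\|\nu\|_{-a}^2$, which contradicts $\nu\ne0$.\qed

\subsection{Proof of Theorem \ref{t5}}
Take $x_0=0$ and write $A=A_{\alpha_1}=C_{\alpha_1}$. For an odd real Schwartz function $h$ put
\[
\ell_n(h):=\int h(t)\,E\tau_n(t/\Lambda_n+\epsilon_1)\,dt+J(h).
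\]
For each $h$ the integral converges absolutely when $n$ is large. Indeed, by Lemma \ref{major} a small multiple of $h$ is the odd part of some $g\in\cG$ with $\|g\|_{\alpha_1}<L_1$, and $\tau_n(Y_1)$ is integrable under both densities (\ref{fpm}) with $\mu=\Lambda_n$, because the risk is finite.

Consider any class $\cS_\alpha(L)$ and any $g\in\cG$ with $\|g\|_\alpha<L$ and odd part $h$. By (\ref{sep}) with $\mu=\Lambda_n$, the biases under $F_+$ and $F_-$ differ by $2\Lambda_n^{-\alpha-1/2}\ell_n(h)$. So, for large $n$, the risk on that class satisfies
\begin{equation}\label{ell}
|\ell_n(h)|\le\Lambda_n^{\alpha+1/2}\cR_0[\tilde F_n].
\end{equation}
Apply this to $\cS_{\alpha_1}(L_1)$. By Lemma \ref{major} and homogeneity,
\begin{equation}\label{ellnorm}
\limsup_n|\ell_n(h)|\le A\|h\|_{\alpha_1}\qquad\text{for every odd real Schwartz }h .
\end{equation}

Let $h_\star$ and $h_k$ be as in (\ref{hk}) for the index $\alpha_1$. Each $\phi_{h_k}$ vanishes on some $[-\varrho,\varrho]$ with $\varrho>1$. Lemma \ref{chi} and (\ref{lin}), used on $\cS_{\alpha_1}(L_1)$ for a small multiple of $h_k$, show that the integral in $\ell_n(h_k)$ tends to zero as $n\to\infty$. Thus $\ell_n(h_k)\to J(h_k)$, and $J(h_k)\to A^2$ as $k\to\infty$.

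Apply (\ref{ellnorm}) to $h_k+th$ with $t\in\rR$, and let $k\to\infty$. By (\ref{hstar}),
\[
A^2+\limsup_nt\,\ell_n(h)\le A\|h_\star+th\|_{\alpha_1}\le A^2+t\langle b,h\rangle+\frac{t^2}2\|h\|_{\alpha_1}^2 .
\]
Subtract $A^2$, divide by $|t|$, and let $t\to0$ from each side. This gives $\ell_n(h)\to\langle b,h\rangle$ for every odd real Schwartz $h$.

Finally, return to (\ref{ell}) on $\cS_\alpha(L)$. Since $\langle b,h\rangle=\langle b,g\rangle$, taking the supremum over $g$ gives $\liminf_n\Lambda_n^{\alpha+1/2}\cR_0[\tilde F_n]\ge D_\alpha L$. The last assertion follows from Theorems \ref{t1} and \ref{t4}.\qed

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Butucea, C. and Comte, F. (2009). Adaptive estimation of linear functionals in the convolution model and applications. {\em Bernoulli} 15, 69--98.
\item Butucea, C. and Tsybakov, A. B. (2008). Sharp optimality in density deconvolution with dominating bias, I and II. {\em Theory Probab. Appl.} 52, 24--39 and 237--249.
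\item Dattner, I., Goldenshluger, A. and Juditsky, A. (2011). On deconvolution of distribution functions. {\em Ann. Statist.} 39, 2477--2501.
\item Dattner, I. and Reiser, B. (2013). Estimation of distribution functions in measurement error models. {\em J. Statist. Plann. Inference} 143, 479--493. arXiv:1009.2522.
\item Dattner, I., Rei{\ss}, M. and Trabs, M. (2016). Adaptive quantile estimation in deconvolution with unknown error distribution. {\em Bernoulli} 22, 143--192.
\item Dedecker, J., Fischer, A. and Michel, B. (2015). Improved rates for Wasserstein deconvolution with ordinary smooth error in dimension one. {\em Electron. J. Stat.} 9, 234--265.
\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. {\em Ann. Statist.} 22, 238--270.
\item Efromovich, S. (1997). Density estimation for the case of supersmooth measurement error. {\em J. Amer. Statist. Assoc.} 92, 526--535.
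\item Esseen, C.-G. (1966). On the Kolmogorov--Rogozin inequality for the concentration function. {\em Z. Wahrsch. Verw. Gebiete} 5, 210--216.
\item Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. {\em Ann. Statist.} 19, 1257--1272.
\item Gil-Pelaez, J. (1951). Note on the inversion theorem. {\em Biometrika} 38, 481--482.
\item Hall, P. and Lahiri, S. N. (2008). Estimation of distributions, moments and quantiles in deconvolution problems. {\em Ann. Statist.} 36, 2110--2134.
\item Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. {\em Ann. Statist.} 37, 2278--2300.
\item Landkof, N. S. (1972). {\em Foundations of Modern Potential Theory.} Springer.
\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. {\em Ann. Probab.} 18, 1269--1283.
\item Muckenhoupt, B. (1972). Weighted norm inequalities for the Hardy maximal function. {\em Trans. Amer. Math. Soc.} 165, 207--226.
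\item Mynbaev, K., Martins-Filho, C. and Brown, C. (2026). Estimation of distribution functions, their jumps and interval probabilities under measurement error. arXiv:2608.13152.
\item Pensky, M. (2017). Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity. {\em Ann. Statist.} 45, 1516--1541.
\item Reiter, H. and Stegeman, J. D. (2000). {\em Classical Harmonic Analysis and Locally Compact Groups}, 2nd ed. Oxford University Press.
\item Sion, M. (1958). On general minimax theorems. {\em Pacific J. Math.} 8, 171--176.
\end{list}
\end{document}
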